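# On Locally Adaptive Langevin Sampling Without a Correction Term: Convergence to Deep Bayesian Neural Network Posteriors with Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian neural networks provide principled uncertainty estimates if their posterior can be sampled. Giving each parameter a locally adaptive step size normally requires a costly correction term. Rensmeyer and Niggemann showed that popular samplers which omit this term are biased, and they doubted that it can ever be omitted. Can it? We show that it can for feed-forward networks, by computing the step sizes of each layer from the other layers. The resulting sampler uses one minibatch gradient per step and no correction, Metropolis test or reweighting for the metric. Consider a ReLU network of any depth and width with a Gaussian prior and a standard Lipschitz loss such as cross-entropy. For every dataset and suitably decreasing step sizes, we prove that the sampler converges to the exact posterior in relative entropy and that averages of bounded predictions converge almost surely. On a linear network of width one with $N$ zero labels, it needs polylogarithmically many steps in $N$, while at depth two every fixed preconditioner and step size needs more than $\sqrt N$. We also show that on ReLU networks gradient-based step sizes can be almost maximally biased even when the correction term is included.

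## 1 Introduction

A neural network that is used for consequential decisions should be able to tell when its prediction is doubtful. Bayesian Neural Networks (BNNs) address this by averaging over a posterior distribution of the parameters, which is commonly sampled with Stochastic Gradient Langevin Dynamics (SGLD) (Welling and Teh, 2011). The derivatives of a deep network differ by orders of magnitude between parameters and between regions of parameter space. One would therefore like an individual, locally adaptive step size for each parameter, as in modern optimizers.

In general such step sizes require an additional drift term (Ma et al., 2015). Rensmeyer and Niggemann (2024) demonstrated that several algorithms which neglect this term sample the wrong distribution. From a one-dimensional analysis they concluded that the term can probably not be neglected for any sensible adaptive metric, and they proposed to restore it.

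A neural network has a layered structure that a one-dimensional target lacks. Our main research question is therefore:

*Is there a locally adaptive minibatch sampler without a correction term that provably converges to the posterior of an actual deep network?*

We also ask two further questions. Can such a sampler be faster than one with fixed step sizes? And does restoring the correction term repair the existing samplers on ReLU networks?

The first answer is yes, for Gaussian priors and the usual losses that are Lipschitz in the network output (Proposition 2 and Theorem 3). No smoothness, convexity, dissipativity or mixing assumption is made on the posterior. In fact, the entire infinite trajectory of the sampler has finite relative entropy with respect to an exact, stationary, full-batch Markov chain. For Gaussian likelihoods we prove the weaker statement that the bias vanishes with the step size over a specified, growing number of steps (Corollary 5). The second answer is yes, on an explicit family of linear networks (Theorem 6). The third is no in general (Proposition 1).

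## 2 Background: Bayesian Neural Networks

The parameter vector $\theta=(\theta_1,\dots,\theta_L)\in\mathbb R^d$ consists of $L$ layers. The prior $\gamma$ is the standard Gaussian; other variances can be absorbed by rescaling the parameters. For a dataset of size $N$ the posterior is
$$\pi(d\theta)=\frac1Z e^{-V(\theta)}\gamma(d\theta),\qquad V=\sum_{n=1}^N\ell_n,$$
where the per-sample losses $\ell_n\ge0$ are locally Lipschitz. We write $u$ for the log-density of $\pi$, and $\nabla\ell_n$ for any Borel function that agrees with the gradient almost everywhere. KL denotes relative entropy and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. Norms and inner products of functions refer to $L^2(\pi)$.

We call a function *definable* if it is definable in the Pfaffian closure of the real field, which is an o-minimal structure (Speissegger, 1999). This class contains everything composed of semialgebraic functions, $\exp$, $\log$ and erf. In particular it contains ReLU, tanh, GELU, softmax and cross-entropy.

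### 2.1 Riemannian Langevin Dynamics

Adaptive step sizes are described by a positive definite matrix $G(\theta)$, called the metric. Riemannian Langevin dynamics (Patterson and Teh, 2013) is the stochastic differential equation
$$d\theta_t=\tfrac12G\nabla u\,dt+\tfrac12\Gamma\,dt+G^{1/2}dB_t,\qquad \Gamma_i=\sum_j\partial_jG_{ij}.\tag{1}$$
In the full-batch limit of vanishing step sizes, the PSGLD algorithm of Li et al. (2016) uses the metric
$$G=\operatorname{diag}\big(1/(\lambda+|\partial_iu|)\big),\tag{2}$$
where $\lambda$ is a small stability constant. For this metric $\Gamma$ contains second derivatives of the network.

### 2.2 Proposed Alternatives

Several ways of avoiding $\Gamma$ are known. A single adaptive step size for all parameters is a change of time and can be undone by reweighting (Leimkuhler et al., 2025; Rajpal et al., 2025). In kinetic Langevin dynamics one can adapt the friction instead of the step sizes (Leimkuhler and Whalley, 2026). For smooth metrics, $\Gamma$ can be estimated by finite differences at the price of further evaluations of the metric (Delong et al., 2014).

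Even without adaptivity, the standard convergence theorems do not cover the posteriors considered here. They assume Lipschitz gradients and dissipativity (Raginsky et al., 2017), or semi-convexity and linearly growing gradients (Johnston et al., 2025). Tamed algorithms for neural networks add a regularizer of high polynomial order, which changes the prior (Lovas et al., 2023). For a deep ReLU network with a Gaussian prior, the gradient is discontinuous and grows polynomially, and the potential is in general not semi-convex. To our knowledge, no minibatch sampler with per-parameter locally adaptive step sizes has been proved to converge to these posteriors.

## 3 Convergence Analysis of Sampling Algorithms on Deep Networks

### 3.1 The Insufficiency of the $\Gamma$ Term on ReLU Networks

Where a ReLU unit switches on, the gradient jumps, and in general the metric (2) jumps with it. Automatic differentiation does not see this jump. The following statement shows that no other locally bounded drift can compensate for it (see Appendix A.1 for the derivation).

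**Proposition 1.** *Let $z$ be smooth with $\nabla z\neq0$ on an open set $U$. Suppose that the restrictions of $G$ to $\{z>0\}$ and $\{z<0\}$ extend continuously to $\{z=0\}$, with limits $G^+$ and $G^-$. If $\pi$ is stationary for $d\theta_t=b(\theta_t)dt+G(\theta_t)^{1/2}dB_t$ with some locally bounded measurable drift $b$, then*
$$\nabla z^T(G^+-G^-)\nabla z=0\quad\text{on }U\cap\{z=0\}.$$

This is the interface effect known from diffusion in discontinuous media (Lejay, 2006). Its consequence for BNNs can be drastic. Take a single ReLU unit with input 1, label 0 and absolute loss, so that $V(\theta)=\max(\theta,0)$. Run (1) with the metric (2) and the *full* correction $\Gamma=G'$, evaluated at $\theta\ne0$. The stationary density of this one-dimensional diffusion is proportional to
$$\frac1{G(\theta)}\exp\int^\theta\Big(u'+\frac{G'}G\Big)dx\;\propto\;e^{u(\theta)}\cdot\begin{cases}1,&\theta<0,\\ G(0-)/G(0+)=(1+\lambda)/\lambda,&\theta>0.\end{cases}$$
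The posterior probability that the unit is inactive is about $0.66$. With $\lambda=10^{-8}$, the corrected diffusion gives this event probability less than $2\cdot10^{-8}$. With $N$ copies of the data point the factor becomes $(N+\lambda)/\lambda$. The posterior probability then tends to one, while the sampled probability remains of order $\lambda$.

### 3.2 Metrics for Which the $\Gamma$ Term Vanishes

We call a metric **blind** if
$$G=S^2,\qquad S=\operatorname{diag}(S_1,\dots,S_L),$$
where the symmetric positive definite block $S_l$ acts on layer $l$ and does not depend on $\theta_l$. It may depend strongly on all other layers. For a blind metric, $\Gamma=0$ identically. In one dimension a blind metric is constant, so a one-dimensional analysis cannot reveal this possibility.

The observation itself is elementary. Divergence-free mobilities are classical in Brownian dynamics (Ermak and McCammon, 1978), and Zhang and Sutton (2014) use blocks that depend on each other in Hamiltonian Monte Carlo. What matters here is that the derivatives of a neural network have natural blind bounds.

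Consider a network $z_l=W_lh_{l-1}+b_l$, $h_l=\sigma(z_l)$, with input $h_0=x_n$ and output $z_L$. Let $\sigma$ be 1-Lipschitz with $\sigma(0)=0$. Let the partial derivatives of the loss with respect to $z_L$ be bounded by a constant $c_\ell$, which is 1 for cross-entropy. With entrywise absolute values and maxima, define
$$\bar h_0=\max_n|x_n|,\qquad \bar h_l=|W_l|\bar h_{l-1}+|b_l|,\qquad \bar r_L=c_\ell\mathbf 1,\qquad \bar r_l=|W_{l+1}|^T\bar r_{l+1}.$$
Assign the bounds
$$\kappa=\bar r_l\bar h_{l-1}^T\ \text{ to }W_l,\qquad \kappa=\bar r_l\ \text{ to }b_l.\tag{3}$$
The chain rule gives $|\partial_i\ell_n|\le\kappa_i$. Since $\bar h_{l-1}$ involves only earlier layers and $\bar r_l$ only later ones, the choice
$$S=\operatorname{diag}\big(1/(1+N\kappa_i)\big)\tag{4}$$
is blind. It gives every parameter its own step size, which is large where the surrounding weights make its derivative small. The bounds (3) are an $\ell^1$ analog of the scaling in Path-SGD (Neyshabur et al., 2015).

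**The sampler.** Let $v^n=NS\nabla\ell_n$ be the normalized per-sample gradient. At step $k$, draw a uniformly random minibatch $\mathcal B$ of any fixed size, independently of the past, and compute
$$\hat v=\frac1{|\mathcal B|}\sum_{n\in\mathcal B}v^n(\theta^k).$$
Starting from $\theta=\theta^k$, update the layers in the order $l=L,\dots,1$:
$$\theta_l\leftarrow\theta_l-\frac{\epsilon_k}2S_l(\theta)\big(\hat v_l+S_l(\theta)\theta_l\big)+\sqrt{\epsilon_k}\,S_l(\theta)\,\xi_{k,l}.\tag{5}$$
Here the $\xi_{k,l}$ are independent standard Gaussian vectors, and the result is $\theta^{k+1}$.

All layers use the same minibatch gradient. Only $S_l$ is refreshed from the layers that have already been updated. For (3) and (4) this costs $O(d)$ operations per step, comparable to a few additional examples in the minibatch.

We use two assumptions.

**(A1)** The metric is blind, $S$ is continuous, $0\prec S\preceq I$, and $\|S(\theta)^{-1}\|\le C_0(1+|\theta|)^p$ for some $C_0,p\ge0$.

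**(A2)** There is $M\ge1$ such that for every $n$ we have $|v^n|\le M$, and $v^n$ has total variation at most $M$ along every line on which only one layer varies.

Networks satisfy them without any condition on the data (see Appendix A.2).

**Proposition 2.** *Let the $\ell_n$ be definable, with $|\partial_i\ell_n|\le\kappa_i$ almost everywhere. Suppose that each $\kappa_i$ is continuous, semialgebraic and independent of the layer containing parameter $i$. Then (4) satisfies (A1) and (A2). For ReLU networks with cross-entropy loss, widths at most $m$ and the bounds (3), one can take*
$$M=6md\big((m+1)^{L-1}+d\big)$$
*for every dataset.*

This covers cross-entropy, absolute, Huber and Student-$t$ losses. Such bounds $\kappa_i$ also exist for convolutional and residual networks with Lipschitz activations. They exist for transformers with Lipschitz activations and untied weights, if the attention blocks are preceded by a parameter-free layer normalization.

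### 3.3 Convergence of the Sampler

We compare the sampler with an ideal chain. Let $P^l_t$ be the transition operator that runs the exact full-batch diffusion (1) in layer $l$ for time $t$ and keeps the other layers fixed. The ideal chain $(\bar\theta^k)$ starts from $\pi$ and applies $P^L_{\epsilon_k},\dots,P^1_{\epsilon_k}$ in step $k$. Every $\bar\theta^k$ has law exactly $\pi$.

**Theorem 3.** *Assume (A1) and (A2). Let $0<\epsilon_k\le1$ with $\sum\epsilon_k=\infty$ and $\sum\epsilon_k^{3/2}<\infty$, and let $\mathrm{KL}(\mathrm{Law}(\theta^0)\|\pi)<\infty$. Then:*

*(a) $\mathrm{KL}(\mathrm{Law}(\theta^k)\,\|\,\pi)\to0$.*

*(b) For every bounded measurable $f$, almost surely*
$$\frac{\sum_{k<T}\epsilon_kf(\theta^k)}{\sum_{k<T}\epsilon_k}\longrightarrow\int f\,d\pi .$$

*(c) The relative entropy of the whole future trajectory,*
$$\mathrm{KL}\big(\mathrm{Law}(\theta^k,\theta^{k+1},\dots)\,\big\|\,\mathrm{Law}(\bar\theta^k,\bar\theta^{k+1},\dots)\big),$$
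*is finite for $k=0$ and tends to zero as $k\to\infty$.*

*If $\theta^0$ is deterministic, the same statements hold from $k=1$ on.*

For example, one may take $\epsilon_k=(k+1)^{-3/4}$ and minibatches of size one. Part (b) applies to predictive class probabilities. By part (c), after a long burn-in no test can reliably tell the output from that of the ideal chain, even if it sees infinitely many iterates.

The proof (Appendices A.3 to A.6) rests on the following mechanism. The discretization error is large only when a step crosses a jump of the gradient. The gradient has bounded variation along lines, so this can happen often only if the current distribution changes noticeably under a small shift. In that case the injected noise dissipates a large amount of relative entropy, and this dissipation pays for the error.

The same argument gives a bound for finite runs. Define
$$\mathcal E_l(\psi)=\langle\psi,(I-P^l_1)\psi\rangle,\qquad\mathcal E=\sum_l\mathcal E_l,\qquad\Omega_R=\{\max_l|\theta_l|\le R\}.$$
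Let $\Lambda_R$ be the largest constant such that
$$\Lambda_R\inf_{s\in\mathbb R}\int_{\Omega_R}(\psi-s)^2d\pi\le\mathcal E(\psi)\quad\text{for all }\psi\in L^2(\pi).$$
This is a local spectral gap of the ideal dynamics. It is positive for every finite $R$ (Lemma 10).

**Theorem 4.** *Assume (A1) and (A2), and set*
$$c=27L^3M^4,\qquad F_0=\mathrm{KL}(\mathrm{Law}(\theta^0)\|\gamma)+\mathbb EV(\theta^0)+d.$$
*Use a constant step size $\epsilon$ with $cT\epsilon^{3/2}\le1$. Then for every $R\in(0,\infty]$,*
$$\frac1T\sum_{k<T}\mathrm{TV}(\mathrm{Law}(\theta^k),\pi)^2\le F_0\left[\frac1{\Lambda_R}\Big(\frac6{\epsilon T}+17c\sqrt\epsilon\Big)+\frac{20}{R^2}\right].$$

For the ReLU networks of Proposition 2, the condition on $\epsilon$ depends only on the architecture and on $T$. It does not involve the size or scale of the dataset or the size of the weights.

Without (A2), the sampler is still correct in the limit of vanishing step sizes, the limit in which Rensmeyer and Niggemann found the other samplers to fail.

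**Corollary 5.** *Assume (A1). Let $S$ and the $\ell_n$ be definable, let the $\nabla\ell_n$ grow at most polynomially, and let $F_0<\infty$. With a constant step size $\epsilon$ and $T=\lceil\epsilon^{-5/4}\rceil$, the left-hand side in Theorem 4 tends to zero as $\epsilon\to0$.*

This includes regression with a Gaussian likelihood. Both results are derived in Appendix A.7.

## 4 Analytical Evaluation

It remains to show that blind step sizes provide real local adaptivity. We do this on an example that can be analyzed completely.

### 4.1 The Setup

Take the linear network $x\mapsto\theta_L\cdots\theta_1x$ of width one and depth $L\ge2$, without biases. It is trained with absolute loss on $N\ge3$ observations with input 1 and label 0, so
$$V(\theta)=N|\theta_1\cdots\theta_L|.$$
This models an irrelevant feature, which any of the layers can switch off. The posterior concentrates near the coordinate hyperplanes, and the direction in which it is narrow depends on the position. For $L=2$ it resembles the star-shaped test potential of Leimkuhler et al. (2025). The bounds (3) are $\kappa_l=\prod_{j\ne l}|\theta_j|$. All samplers start from $\mathcal N(0,N^{-2/L}I)$.

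### 4.2 Results

**Theorem 6.** *In this example the following holds.*

*(a) There is an absolute constant $C$ such that for every $\eta\in(0,1)$, the sampler (5) with metric (4) and a suitable constant step size achieves*
$$\frac1T\sum_{k<T}\mathrm{TV}(\mathrm{Law}(\theta^k),\pi)\le\eta\quad\text{with}\quad T\le(L\log N/\eta)^C.$$

*(b) Let $L=2$. Consider SGLD with a fixed preconditioner and step size, that is,*
$$\theta^{k+1}=\theta^k+\tfrac12\Sigma\nabla u(\theta^k)+\Sigma^{1/2}\xi_k$$
*for a matrix $\Sigma\succeq0$ that may depend on $N$. Then $\mathrm{TV}(\mathrm{Law}(\theta^k),\pi)\ge\frac15-o(1)$ as $N\to\infty$, uniformly in $\Sigma$ and in $k\le\sqrt N$.*

The derivation is in Appendix A.8.

## 5 Discussion and Outlook

Our main research question has a positive answer. For deep networks with Gaussian priors and the usual Lipschitz losses, per-parameter locally adaptive step sizes are compatible with convergence to the exact posterior, at one minibatch gradient per step and with no correction term. The bias discovered by Rensmeyer and Niggemann is real for the algorithms they analyzed, but it is not an unavoidable cost of local adaptivity. On ReLU networks, moreover, restoring $\Gamma$ does not in general remove it.

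The results also bear on the batch normalization preconditioner of Lange et al. (2022, 2023), which Rensmeyer and Niggemann expected to be biased. Its block for layer $l$ is built from the means and variances of the inputs to that layer, and these depend only on earlier layers. With statistics from the full dataset it is therefore blind, and the omitted $\Gamma$ is exactly zero. Corollary 5 applies to it in the update (5), once a positive stability constant is used and each block is divided by the maximum of 1 and its norm. We make no claim about implementations that use moving averages of minibatch statistics.

Three limitations remain. First, the bounds (3) can greatly overestimate the derivatives of a wide network, and we have not tested the sampler empirically. Sharper blind bounds can be used in Proposition 2 without changing the proof. Second, $\Lambda_R$ can be extremely small for multimodal posteriors, so convergence need not be fast in general. Third, for Gaussian likelihoods we have proved Corollary 5 but not Theorem 3.

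## A Derivations

### A.1 Derivation of the Interface Condition (Proposition 1)

Stationarity and Itô's formula give
$$\int\big(b\cdot\nabla\varphi+\tfrac12\operatorname{tr}(G\nabla^2\varphi)\big)d\pi=0\quad\text{for }\varphi\in C_c^\infty(U).$$
Take $\varphi=a\chi\,\psi(z/a)$ with $\chi\in C_c^\infty(U)$, $\psi\in C_c^\infty(\mathbb R)$ and $\psi'(0)=1$, and let $a\downarrow0$. Every term except $\frac1{2a}\chi\,\psi''(z/a)\nabla z^TG\nabla z$ is bounded and supported on a set whose measure tends to zero.

We have $\int_{-\infty}^0\psi''=1$ and $\int_0^\infty\psi''=-1$. The coarea formula therefore yields
$$\int_{\{z=0\}}\chi\,e^u\,\frac{\nabla z^T(G^--G^+)\nabla z}{|\nabla z|}\,dA=0.$$
The claim follows because $\chi$ is arbitrary and $e^u$ is continuous and positive. ∎

### A.2 Derivation of the Assumptions for Networks (Proposition 2)

Continuous semialgebraic functions on $\mathbb R^d$ grow at most polynomially, which gives (A1).

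For (A2) we use definability, as is common in nonsmooth optimization and sampling (Bolte and Pauwels, 2021; Difonzo et al., 2022). Set $\nabla\ell_n=0$ where $\ell_n$ is not differentiable. Each coordinate of $v^n$ is then definable with values in $[-1,1]$, and its restrictions to lines form a definable family. For such a family there is a number $J$ such that the domain of each member splits into at most $J$ points and intervals on which it is monotone (van den Dries, 1998, Chapter 3). Each coordinate thus has variation at most $4J$ along every line.

For the explicit bound, use the backpropagation gradient with $\sigma'(0)=0$, and fix a line in one layer. On an interval where all earlier ReLU gates are constant, the pre-activations of a layer are affine. Its gates therefore split that interval into at most $m+1$ pieces. We also split where a parameter changes sign. This gives at most $J=(m+1)^{L-1}+d$ intervals.

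On each interval, $N\partial_iz_{L,j}/(1+N\kappa_i)$ is a ratio of affine functions with values in $[-1,1]$. It is monotone there, so its variation along the line, including jumps, is at most $4J$. The $j$-th softmax probability is continuous and is log-concave on each interval. Hence $\partial\ell_n/\partial z_{L,j}\in[-1,1]$ has variation at most $2J$. The product has variation at most $6J$, and summing over $j$ and $i$ gives $6mdJ$. ∎

For the other architectures mentioned after Proposition 2, count each weight matrix together with its bias as a layer. The input to a layer is bounded by a polynomial in the earlier weights. The loss is Lipschitz in the output of the layer, with a constant that is polynomial in the other weights. For attention blocks this uses that softmax is Lipschitz, and that layer normalization with a positive stability constant is bounded and Lipschitz. The product of the two bounds serves as $\kappa_i$.

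### A.3 Two Auxiliary Inequalities

Let $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. We use Pinsker's inequality and the standard bounds $\mathrm{TV}\le H$, $H^2\le\mathrm{KL}$ and
$$\mathbb E_\mu\Phi\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^\Phi.\tag{6}$$

**Lemma 7.** *Let $P$ be a $\pi$-reversible Markov kernel. Let $X$ have law $\rho=g^2\pi$ with $g\geq0$ and $\mathrm{KL}(\rho\|\pi)<\infty$. If $\mathrm{KL}(\mathrm{Law}(X,Y)\|\rho\otimes P)\le\delta$, then*
$$\mathrm{KL}(\mathrm{Law}(Y)\|\pi)\le\mathrm{KL}(\rho\|\pi)-(1-\|Pg\|^2)+3\delta .$$

*Proof.* Put $f=g^2$, so that $\rho P=(Pf)\pi$. Data processing gives $\mathrm{KL}(\mathrm{Law}(Y)\|\rho P)\le\delta$. Hence
$$\mathrm{KL}(\mathrm{Law}(Y)\|\pi)\le\delta+\mathbb E\log Pf(Y)=\delta+\mathrm{KL}(\rho\|\pi)+2\,\mathbb E\log\sqrt{Pf(Y)/f(X)}.$$
By (6), the last expectation is at most $\delta+\log\langle g,P\sqrt{Pf}\rangle$. Reversibility and the Cauchy–Schwarz inequality bound the inner product by $\|Pg\|$. Finally, $2\log\|Pg\|\le\|Pg\|^2-1$. ∎

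**Lemma 8.** *Let $v$ be Borel with variation at most $M$ along lines in layer $l$. Let $\Delta$ be a random increment of that layer such that $(X,\Delta)$ and $(X,-\Delta)$ have the same law. Then*
$$\mathbb E|v(X+\Delta)-v(X)|\le M\cdot\mathrm{TV}\big(\mathrm{Law}(X,X+\Delta),\mathrm{Law}(X+\Delta,X)\big).$$

*Proof.* Define
$$w(x,z)=\sum_{j\ge0}|v(x+(j+1)z)-v(x+jz)|\in[0,M].$$
Then $|v(x+z)-v(x)|=w(x,z)-w(x+z,z)$. By symmetry, the left-hand side of the claim equals
$$\mathbb Ew(X,-\Delta)-\mathbb Ew(X+\Delta,\Delta).$$
These two terms are the expectations of the function $(x,y)\mapsto w(y,y-x)$ under the two laws in the claim. ∎

### A.4 Derivation of the One-Step Estimate

The comparison with an exact diffusion through Girsanov's theorem follows Dalalyan (2017) and Raginsky et al. (2017). For smooth potentials, Vempala and Wibisono (2019) and Balasubramanian et al. (2022) offset discretization error against entropy dissipation. Here Lemma 8 takes the place of smoothness.

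Put $v=\frac1N\sum_nv^n=S\nabla V$. When the other layers are fixed, $S_l$ is constant and $V$ is Lipschitz in $\theta_l$. The exact diffusion in layer $l$ is
$$d\theta_l=-\tfrac12S_l\big(v_l(\theta)+S_l\theta_l\big)dt+S_l\,dB.$$
It is an Ornstein–Uhlenbeck process with an additional bounded drift, so it has a unique weak solution. Its semigroup $P^l_t$ is self-adjoint on $L^2(\pi)$ with Dirichlet form $\frac12\int|S_l\nabla_l\psi|^2d\pi$ (Fukushima et al., 2011).

We use Girsanov's theorem in the following form (Liptser and Shiryaev, 2001, Chapter 7). Let $dX=S_l(\alpha_tdt+dB)$, and let $\alpha^*$ be measurable with at most linear growth. Compare $X$ with the solution of $dX=S_l(\alpha^*(X)dt+dB)$ that has the same initial law. The relative entropy of the path laws is at most
$$\tfrac12\,\mathbb E\int|\alpha_t-\alpha^*(X_t)|^2dt.$$
By the innovation theorem, $\alpha_t$ may be replaced here by its conditional expectation given the observed past.

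Fix step $k$ and write $\epsilon=\epsilon_k$. Interpolate the update of layer $l$ by a path $X^l_t$, $0\le t\le\epsilon$, which has the constant drift prescribed by (5) and the noise $S_l\,dB$. Thus $X_0^L=\theta^k$, $X_0^{l-1}=X_\epsilon^l$ and $X^1_\epsilon=\theta^{k+1}$. All these states have densities, because $\theta^0$ has one and the noise is nondegenerate. Define:

- $g_l\ge0$ by $\mathrm{Law}(X^l_0)=g_l^2\pi$;
- $D^l=1-\|P^l_\epsilon g_l\|^2$ and $D_k=\sum_lD^l$;
- $\delta^l$ as the conditional relative entropy of the path $X^l$, given the entire earlier interpolated path, with respect to the exact diffusion, and $\delta_k=\sum_l\delta^l$;
- $F_k=\mathrm{KL}(\mathrm{Law}(\theta^k)\|\pi)+\log(1/Z)+d$.

Since $Z\le1$ we have $F_k\ge1$, and $F_0$ agrees with its definition in Theorem 4.

**Lemma 9.** *If $F_k<\infty$ and $\epsilon_k\le1$, then with $c=27L^3M^4$,*
$$\delta_k\le\tfrac16D_k+\tfrac c3\epsilon_k^{3/2}F_k,\qquad F_{k+1}\le F_k-\tfrac12D_k+c\,\epsilon_k^{3/2}F_k.$$

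*Proof.* Apply (6) with $\Phi=|\theta|^2/4$ and use $\pi\le\gamma/Z$. This gives
$$\mathbb E|\theta^k|^2\le4F_k-2d.\tag{7}$$
Define $a>0$ by $a^2=\epsilon(M^2+d+\mathbb E|\theta^k|^2)$. Then $a^2\le4M^2F_k\epsilon$.

*Step 1: the gradient changes little.* Start three processes in layer $l$ from $X^l_0$: the interpolation, the exact diffusion, and the driftless process with increment $S_lB_t$. Layer $l$ of $X^l_0$ is still $\theta^k_l$, and $S\preceq I$. By Girsanov's theorem, the relative entropy of the interpolation with respect to the driftless process is at most $a^2/4$. The same bound holds for the driftless process with respect to the exact one. Both total variation distances are therefore at most $a/2$.

For the exact diffusion, the pair of states at times $0$ and $t\le\epsilon$ has density $g_l(x)^2$ with respect to the symmetric measure $\pi(dx)P^l_t(x,dy)$. Its squared Hellinger distance from the swapped pair is
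$$2-2\langle g_l,P^l_tg_l\rangle\le2-2\langle g_l,P^l_{2\epsilon}g_l\rangle=2D^l.\tag{8}$$
The driftless pair is thus within total variation $\sqrt{2D^l}+a$ of its swapped version. Apply Lemma 8 to it, and then return to the interpolation at a cost of $2M\cdot a/2$:
$$\mathbb E|v(X^l_t)-v(X^l_0)|\le M(\sqrt{2D^l}+2a).$$
Summing over the layers updated so far gives
$$\mathbb E|v(X^l_t)-v(\theta^k)|\le2M(\sqrt{LD_k}+La).\tag{9}$$

*Step 2: the path reveals little about the minibatch.* Let $\mathcal F$ be generated by the interpolated path up to $X^l_t$. Compare the joint law of the past, the minibatch and the path of step $k$ with the law obtained by removing the drift from all layers in this step. Their relative entropy is at most
$$\frac\epsilon8\sum_j\mathbb E|\hat v_j+S_j\theta^k_j|^2\le\frac{a^2}4,$$
so their total variation distance is at most $a/2$.

Under the second law the path is independent of the minibatch. Hence $\phi\cdot(\hat v-v(\theta^k))$ has mean zero under that law, for every $\mathcal F$-measurable vector $\phi$ with $|\phi|\le1$. This variable lies in $[-2M,2M]$, so its true mean is at most $2Ma$. Taking the supremum over $\phi$ yields
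$$\mathbb E\big|\mathbb E[\hat v\mid\mathcal F]-v(\theta^k)\big|\le2Ma.\tag{10}$$

*Step 3: the dissipation absorbs the error.* The drift error $e_t=\mathbb E[\hat v_l\mid\mathcal F]-v_l(X^l_t)$ satisfies $|e_t|\le2M$. By (9) and (10),
$$\mathbb E|e_t|^2\le4M^2(\sqrt{LD_k}+2La).$$
The error from freezing the prior drift is at most $|X^l_t-X^l_0|$, whose second moment is at most $a^2$. Girsanov's theorem gives
$$\delta^l\le\frac14\int_0^\epsilon(\mathbb E|e_t|^2+a^2)\,dt\le\epsilon M^2(\sqrt{LD_k}+2La)+\frac{\epsilon a^2}4.$$
Sum over $l$, and use $a^2\le4M^2F_k\epsilon$ together with
$$\epsilon M^2L^{3/2}\sqrt{D_k}\le\tfrac16D_k+\tfrac32L^3M^4\epsilon^2.$$
The result is $\delta_k\le\frac16D_k+(\frac32+4+1)L^3M^4F_k\epsilon^{3/2}$, which implies the first claim. Applying Lemma 7 to each layer gives $F_{k+1}\le F_k-D_k+3\delta_k$, which implies the second. ∎

Put $s_T=c\sum_{k<T}\epsilon_k^{3/2}$. Iterating Lemma 9 yields
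$$\max_{k\le T}F_k\le e^{s_T}F_0,\qquad\sum_{k<T}D_k\le2F_0(1+s_Te^{s_T}).\tag{11}$$
The chain rule for relative entropy then gives
$$\mathrm{KL}\big(\mathrm{Law}(\theta^0,\dots,\theta^T)\,\|\,\mathrm{Law}(\bar\theta^0,\dots,\bar\theta^T)\big)\le F_0+\sum_{k<T}\delta_k\le2F_0(1+s_Te^{s_T}).\tag{12}$$

### A.5 Derivation of a Mixing Bound for the Ideal Chain

We use a weak Poincaré inequality in the spirit of Röckner and Wang (2001). In this subsection and the next, $C$ may depend on $V$ and $S$, and $q=p+2$.

Let $\mathcal A_l\ge0$ be the negative generator of $P^l_t$, and put $\varphi_l=(I+\mathcal A_l)^{-1}\psi$. Since $x/(1+x)\le1-e^{-x}$, the spectral theorem gives
$$\|\psi-\varphi_l\|^2+\tfrac12\int|S_l\nabla_l\varphi_l|^2d\pi=\big\langle\psi,\mathcal A_l(I+\mathcal A_l)^{-1}\psi\big\rangle\le\mathcal E_l(\psi).\tag{13}$$
For $\epsilon\le1$ we also have $\epsilon(1-e^{-x})\le1-e^{-2\epsilon x}$ and $(1-e^{-\epsilon x})^2\le1-e^{-2\epsilon x}$. Consequently
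$$\max\big\{\epsilon\,\mathcal E_l(\psi),\ \|\psi-P^l_\epsilon\psi\|^2\big\}\le\|\psi\|^2-\|P^l_\epsilon\psi\|^2.\tag{14}$$
Finally, since $0\le I-P^l_1\le I$,
$$\mathcal E_l(\psi)\le2\mathcal E_l(\psi')+2\|\psi-\psi'\|^2.\tag{15}$$

**Lemma 10.** *(i) For finite $R$, the constant $\Lambda_R$ has a positive lower bound that depends on $V$ and $S$ only through their restrictions to $\Omega_R$. For $R\ge1$ we have $\Lambda_R\ge e^{-CR^q}$.*

*(ii) Let $|\psi|\le1$ and $\int\psi\,d\pi=0$. Apply to $\psi$ consecutive transition operators of the ideal chain, or their adjoints, with total step size $\tau\ge2$. The result has norm at most*
$$\beta(\tau)=C\exp\big(-(\log\tau)^{2/q}/C\big).$$

*Proof.* (i) The set $\Omega_R$ is a product of balls. The Efron–Stein inequality for Lebesgue measure and the Poincaré inequality on each ball give
$$\inf_s\int_{\Omega_R}(\psi-s)^2d\theta\le\sum_l\int_{\Omega_R}\big(2(\psi-\varphi_l)^2+CR^2|\nabla_l\varphi_l|^2\big)d\theta.$$
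Replace $d\theta$ by $d\pi$, insert $S_l$ and apply (13). This costs a factor controlled by $\sup\|S^{-1}\|$ and by the oscillation of $u$ on $\Omega_R$. Since $|\nabla V|\le M\|S^{-1}\|$, the factor is at most $e^{CR^q}$ for $R\ge1$.

(ii) Suppose that one step of size $\epsilon$ maps $\psi$ to $\psi'$, and put $D=\|\psi\|^2-\|\psi'\|^2$. By (14), each intermediate function within the step is at squared distance at most $LD$ from $\psi$. Then (14) and (15) give
$$\mathcal E(\psi)\le2D/\epsilon+2L^2D\le4L^2D/\epsilon.$$
The decrements $D$ sum to at most 1, so one of the iterates has $\mathcal E\le4L^2/\tau$. All iterates have mean zero and are bounded by 1, and their norms decrease. The final squared norm is therefore at most
$$\frac{4L^2}{\Lambda_R\tau}+4\pi(\Omega_R^c).$$
We have $\pi(\Omega_R^c)\le Ce^{-R^2/4}$. For large $\tau$, choose $R$ such that the lower bound in (i) equals $\tau^{-1/2}$. Bounded $\tau$ is covered by enlarging $C$. ∎

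### A.6 Derivation of the Convergence to the Posterior (Theorem 3)

Let $\mathbb Q$ and $\mathbb P$ be the laws of the infinite trajectories of the sampler and the ideal chain. Since $\sup_Ts_T<\infty$, (12) gives $\mathrm{KL}(\mathbb Q\|\mathbb P)<\infty$. Thus $Y=d\mathbb Q/d\mathbb P$ exists and $Y\log^+Y$ is $\mathbb P$-integrable.

*Parts (c) and (a).* The trajectory from step $k$ on has density $Y_k=\mathbb E_{\mathbb P}[Y\mid\theta^k,\theta^{k+1},\dots]$. Let $Y'$ be a bounded function of $\theta^0,\dots,\theta^j$. For $k\ge j$, the Markov property gives
$$\mathbb E_{\mathbb P}[Y'\mid\theta^k,\theta^{k+1},\dots]=\mathbb E_{\mathbb P}[Y'\mid\theta^k].$$
This function arises from $\mathbb E_{\mathbb P}[Y'\mid\theta^j]$ by applying adjoint transition operators. By Lemma 10(ii) it converges to $\mathbb E_{\mathbb P}Y'$ in $L^2$. Such $Y'$ are dense in $L^1(\mathbb P)$, so $Y_k\to1$ in $L^1$.

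By Jensen's inequality, $Y_k\log^+Y_k$ is dominated by a conditional expectation of $Y\log^+Y$. Hence $Y_k\log Y_k$ is uniformly integrable and $\mathbb E_{\mathbb P}[Y_k\log Y_k]\to0$. This proves (c), and (a) follows by data processing.

*Part (b).* As $\mathbb Q\ll\mathbb P$, it suffices to argue under $\mathbb P$, and we may assume $0\le f\le1$. Put $t_T=\sum_{k<T}\epsilon_k$. The weighted average has mean $\int f\,d\pi$. Split the pairs of indices according to whether $|t_j-t_k|\le\sqrt{t_T}$. For $t_T\ge4$, Lemma 10(ii) bounds the variance of the average by
$$3t_T^{-1/2}+\beta(\sqrt{t_T}).$$

Fix $r>1$ and let $T_i$ be the first index with $t_{T_i}\ge r^i$. The variances are summable along $T_i$, so the averages converge almost surely along this sequence. Numerator and denominator are nondecreasing in $T$, and $t_{T_{i+1}}/t_{T_i}\to r$. All limit points therefore lie between $r^{-1}\int f\,d\pi$ and $r\int f\,d\pi$. Let $r\downarrow1$ along a sequence.

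*Deterministic start.* By (A1) and (A2), $\theta^1$ has all moments and a polynomially bounded Lebesgue density. Since $V$ grows at most polynomially, $\mathrm{KL}(\mathrm{Law}(\theta^1)\|\pi)<\infty$. The argument above then applies from step 1. ∎

### A.7 Derivation of the Bounds for Finite Runs (Theorem 4 and Corollary 5)

*Theorem 4.* We may assume $F_0<\infty$. The condition on $\epsilon$ gives $s_T\le1$ and $\epsilon\le1/(9L^2)$.

Fix a step $k$. By (8), $\mathrm{Law}(X^l_0)$ is within squared Hellinger distance $2D^l$ of its image under $P^l_\epsilon$. That image is within squared Hellinger distance $\delta^l$ of $\mathrm{Law}(X^l_\epsilon)$. Hence
$$\|g_l-g_L\|^2\le L(4D_k+2\delta_k)\quad\text{for all }l.$$
From (14), (15) and Lemma 9 we obtain
$$\mathcal E(g_L)\le\frac{2D_k}\epsilon+L^2(8D_k+4\delta_k)\le\frac{3D_k}\epsilon+\frac4{27}c\sqrt\epsilon\,F_k.$$
By (11), the average of the right-hand side over $k<T$ is at most $F_0\big(6/(\epsilon T)+17c\sqrt\epsilon\big)$.

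Let $s$ be the $\pi$-mean of $g_L$ on $\Omega_R$, so that $s\ge0$ and $s^2\le1/\pi(\Omega_R)$. Le Cam's inequality gives
$$\mathrm{TV}(\mathrm{Law}(\theta^k),\pi)^2\le1-\Big(\int g_L\,d\pi\Big)^2\le\|g_L-s\|^2\le\frac{\mathcal E(g_L)}{\Lambda_R}+\Pr(\theta^k\notin\Omega_R)+\frac{\pi(\Omega_R^c)}{\pi(\Omega_R)}.$$
We may assume $20F_0/R^2<1$. By (7) and (11), the second term is at most $4eF_0/R^2$. The moment bound (7) also applies to $\pi$, and gives $\pi(\Omega_R^c)\le4F_0/R^2\le1/5$. The third term is thus at most $5F_0/R^2$. Since $4e+5<20$, the theorem follows. ∎

*Corollary 5.* Put $r=\log(1/\epsilon)$ and multiply each $\ell_n$ by $\min\{1,(2-|\theta|/r)_+\}$. The modified normalized gradients are bounded by a polynomial in $r$ and form a definable family in $r$. As in A.2, they satisfy (A2) with $M$ polynomial in $r$. Consequently $cT\epsilon^{3/2}$, $c\sqrt\epsilon$ and $1/(\epsilon T)$ all tend to zero.

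The modification does not increase $F_0$. For fixed $R$ and large $r$ it leaves $V$ unchanged on $\Omega_R$, so $\Lambda_R$ stays bounded below by Lemma 10(i). Apply Theorem 4, letting first $\epsilon\to0$ and then $R\to\infty$. This proves the claim for the modified sampler and the modified posterior $\pi^r$. Moreover, $\pi^r\le\gamma/Z$ and $\pi^r\to\pi$ in total variation.

The two samplers have the same iterates $\theta^0,\dots,\theta^{T-1}$ outside the event $E=\{\max_{k<T}|\theta^k|\ge r\}$. For the modified ideal chain, $E$ has probability at most
$$p_\epsilon=T\gamma(|\theta|\ge r)/Z\to0.$$
By (6) and (12), its probability for the modified sampler is at most $(8F_0+\log2)/\log(1/p_\epsilon)$, which tends to zero. ∎

### A.8 Derivations for the Example (Theorem 6)

Here $C$ denotes absolute constants. We use the fact that the Poincaré constant of a log-concave probability measure is at most $C$ times the trace of its covariance (Kannan et al., 1995; Bobkov, 1999).

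*Part (a).* We have $v_l=\operatorname{sign}(\theta_l)N\kappa_l/(1+N\kappa_l)$, so (A2) holds with $M=2L$. The initial law gives $F_0\le\log N+1+L$. By Theorem 4 with $R=\infty$ and $\epsilon=(cT)^{-2/3}$, it suffices to prove
$$\Lambda_\infty\ge\frac1{CL^7\log^4N}.\tag{16}$$

Let $\Pi_l$ be the conditional expectation given all layers except $l$. The conditional density of $\theta_l$ is proportional to $\exp(-N\kappa_l|x|-x^2/2)$. It is log-concave, with second moment at most $\min\{1,2/(N\kappa_l)^2\}\le8S_l^2$. Its Poincaré inequality and (13) give
$$\|\psi-\Pi_l\psi\|^2\le C\mathcal E_l(\psi).\tag{17}$$

Under $\pi$, the vector $y=(\log|\theta_l|)_l$ has a log-concave density proportional to
$$\exp\Big(-Ne^{\sum_l y_l}+\sum_l\big(y_l-\tfrac12e^{2y_l}\big)\Big).$$
Integrating out $\theta_1$ and using Jensen's inequality gives $Z\ge\mathbb E_\gamma[1/(C(1+N\kappa_1))]\ge1/(CN)$. Hence $\pi(|y_l|>s)\le CNe^{-s}$, and the law of $y$ has Poincaré constant at most $CL\log^2N$.

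Let $\psi$ be bounded with mean zero, and put $\Pi=\Pi_1\cdots\Pi_L$. Then $\Pi\psi(\theta)=\mathbb E[\psi(\theta')\mid\theta]$, where $\theta'$ arises by resampling the layers in turn. The transition density depends on $\theta$ only through $y$. Its logarithmic derivative in $y_j$ is a sum of at most $L$ martingale increments. Each is the conditionally centered value of $-N\kappa_l|\theta_l'|$, with $\kappa_l$ evaluated when layer $l$ is resampled, and has second moment at most 2. The Cauchy–Schwarz inequality gives
$$|\nabla_y\Pi\psi|^2\le2L^2\operatorname{Var}(\psi(\theta')\mid\theta).$$
The Poincaré inequality for $y$ now yields
$$\|\Pi\psi\|^2\le CL^3\log^2N\,\big(\|\psi\|^2-\|\Pi\psi\|^2\big).$$
It follows that $\|\psi-\Pi\psi\|\ge\|\psi\|/(CL^3\log^2N)$. On the other hand, telescoping and (17) give
$$\|\psi-\Pi\psi\|\le\sum_l\|\psi-\Pi_l\psi\|\le\sqrt{CL\,\mathcal E(\psi)}.$$
Since bounded functions are dense in $L^2(\pi)$, this proves (16).

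*Part (b).* Consider the event
$$E=\{|\theta_1|\ge N^{-1/5},\ |\theta_2|\le N^{-4/5}\log N\}.$$
The posterior density of $\theta_1$ is proportional to $e^{-\theta_1^2/2}\zeta(N|\theta_1|)$, where $\zeta(b)=\int e^{-b|x|-x^2/2}dx$ is bounded and asymptotic to $2/b$. Hence $\pi(|\theta_1|\ge N^{-1/5})\to1/5$. Given such a $\theta_1$, the second condition in $E$ fails with probability at most $1/N$. Thus $\pi(E)\to1/5$.

Suppose first that $\Sigma_{22}\ge N^{-3/2}$. Every $\theta_2^k$, including $\theta_2^0$, is then conditionally Gaussian with standard deviation at least $N^{-3/4}$. Therefore $\Pr(\theta^k\in E)\le N^{-1/20}\log N$. If $\Sigma_{11}\ge N^{-3/2}$, exchange the two coordinates.

In the remaining case $\operatorname{tr}\Sigma\le2N^{-3/2}$. Since $|\nabla u(\theta)|\le2N|\theta|$,
$$\mathbb E|\theta^{k+1}|\le(1+2N^{-1/2})\,\mathbb E|\theta^k|+2N^{-3/4}.$$
For $k\le\sqrt N$ this gives $\mathbb E|\theta^k|\le CN^{-1/4}$, and Markov's inequality yields $\Pr(\theta^k\in E)\le CN^{-1/20}$. In every case the total variation distance is at least $\frac15-o(1)$. ∎
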